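# Prompting Discrete Diffusion Models: Exponential Lower Bounds with Exact Scores and the Role of Vocabulary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The scores of a discrete diffusion model suffice to sample its data distribution in polynomially many steps. Applications usually ask for more, namely to complete a given prompt, and zero-shot samplers attempt this with the unconditional scores alone. In this work, we show that for uniform discrete diffusion no such sampler is efficient in general, even if the scores are exact at every state and time and the prompt is drawn from the data. Completing half of a length-$d$ sequence requires $2^{\Omega(d)}$ score evaluations, whether the observed positions are fixed or random. We match this with a sampler that uses $2^{O(d)}$ evaluations for every vocabulary size $S$. We then consider all forward processes on $[S]^d$ that treat positions symmetrically, and show that the best of them has cost between $2^{\Omega(d/S)}$ and $S^{d/S}$, up to polynomial factors. Finally, if one-way functions exist, prompting is intractable even for distributions whose exact scores are computable in polynomial time. The proofs use pairs of distributions whose difference the forward noise never spreads beyond their supports.

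## 1 Introduction

Discrete diffusion models [2,3] generate text [4] and graphs [5] by reversing a Markov chain that corrupts a sequence of $d$ tokens from a vocabulary of size $S$. The reverse chain is driven by the concrete score, the table of probability ratios between a noisy sequence and its neighbors. Two forward processes are especially common. *Uniform* diffusion replaces tokens by random symbols, and *masked* diffusion replaces them by an extra mask symbol.

Unconditional sampling is by now well understood. For uniform diffusion, Liang, Liang, Lai and Shroff [1] obtained a bound of $\tilde O(d^2S/\varepsilon)$ steps for $\tau$-leaping, the Euler method and Tweedie $\tau$-leaping. Dmitriev, Huang and Wei [7] improved the bound for $\tau$-leaping to $\tilde O(d/\varepsilon)$. Neither result restricts the data distribution.

In most uses, however, some tokens are given and the others must be drawn from the conditional distribution. A *zero-shot* sampler does this without retraining, for example by clamping the known tokens [4] or by Gibbs-type corrections [20]. The rates of such a sampler need not equal those of the conditional reverse process. The analysis in [1] allows mismatched rates, and Huang et al. [10] study this mismatch for zero-shot conditional sampling. A guarantee stated in terms of the mismatch leaves open whether a better sampler could make it small.

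Known hardness results do not settle this. The inpainting lower bound of Gupta et al. [12] concerns *approximate* Gaussian scores, and exact scores can be much more powerful. Exact masked scores are the conditional probabilities themselves, up to a known factor [9]. Exact Gaussian scores for one-hot data also give them: the posterior is a linear tilt of the data distribution, so one can take a large field on the prompt and zero field elsewhere. This leads to our first question.

*Question 1: Can a perfectly trained uniform diffusion model be prompted efficiently? How does the cost depend on $d$ and $S$?*

Many other rate matrices on the vocabulary are in use, such as ordinal, nearest-neighbor and unigram noise [2,3,5]. One may hope that any obstacle is specific to uniform noise.

*Question 2: Can another forward process on the same vocabulary make prompting efficient, or is an extra state such as the mask necessary?*

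We answer the first question in the negative, and show that the answer to the second changes near $S=d$.

### 1.1 Our Contributions

**Exponential Lower Bound with Exact Scores:** For uniform diffusion, every sampler that completes a prompt of $k$ tokens needs $2^{\Omega(\min\{k,d-k\})}$ score evaluations in the worst case over targets, up to a factor $\log S$. The prompt is drawn from the data, computation is unlimited, and no complexity assumption is made. With fewer evaluations, the output is wrong in $\Omega(\min\{k,d-k\})$ positions. An exponential bound also holds for randomly chosen positions, which is the task that masked diffusion is trained on. To our knowledge, this is the first exponential separation between the exact score oracles of the two models.

**Dependence on the Vocabulary:** For prompts drawn from the data, $\binom dk\,\mathrm{poly}(d,1/\varepsilon)$ evaluations suffice for every $S$. For worst-case prompts, about $(S/2)^{\min\{k,d-k\}}$ are necessary.

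**General Forward Processes:** An exponential lower bound holds simultaneously for all position-symmetric forward processes on $[S]^d$. Its exponent is of order $d/S$ when $k=d/2$, and this is optimal up to a factor $\log S$.

**Hardness with Full Access to the Model:** From any one-way function, we build a distribution whose exact scores are computable in polynomial time and which no polynomial-time algorithm can prompt.

| Model | Task | Scores | Cost | Reference |
|---|---|---|---|---|
| Uniform | unconditional | estimated | $\tilde O(d^2S/\varepsilon)$, $\tilde O(d/\varepsilon)$ | [1], [7] |
| Gaussian on $\mathbb R^d$ | inpainting | estimated | superpolynomial time, given one-way functions | [12] |
| Masked | any prompt | exact | at most $d$ | [9] |
| Uniform | prompt from the data | exact | $2^{\Theta(d)}$ | Thms 1, 3 |
| Uniform | random positions | exact | $2^{\Theta(d)}$ | Thms 2, 3 |
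| Uniform | worst-case prompt | exact | at least $(S/2)^{d/2}$ | Prop 1 |
| Best symmetric process on $[S]^d$ | prompt from the data | exact | $2^{\Omega(d/S)}$ to $S^{d/S}$ | Thm 4 |

*Table 1: Cost in score evaluations unless stated otherwise. In the last four rows, half of the tokens are observed and polynomial factors in $d$ and $S$ are omitted.*

### 1.2 Related Works

**Conditional Sampling with Diffusion Models:** Score mismatch is analyzed in [11] for continuous models and in [10] for discrete ones. The closest lower bound is [12], from which Theorem 5 takes the idea of placing the value of a one-way function in the observed coordinates. Bruna and Han [13] obtain hardness with an exact Gaussian denoiser by encoding an Ising model in a general linear measurement. Our measurements only reveal coordinates.

**Query Lower Bounds:** Unconditional Gaussian diffusion sampling with polynomially accurate scores takes $\tilde\Theta(\sqrt d)$ queries [14,15,16]. Chen and Wang [8] separate uniform from masked diffusion by a factor of about $\sqrt d$, in favor of uniform diffusion. These lower bounds hide a random code inside the estimation error. We share their device of coupling to an uninformed run, but we have no estimation error to hide in. Linear codes are used against masked oracles in [17]. In the opposite direction to ours, tractable marginals need not give tractable Hamming-weight counts [21].

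**Borrowed Tools:** Hiding a syndrome from an observer of few coordinates is the coset coding of Ozarow and Wyner [18]. The cancellation between an antisymmetric measure and a symmetric function, used in Theorem 4, is classical [19].

## 2 Preliminaries of Zero-Shot Conditional Samplers

### 2.1 The Forward Process

Let $X_0\sim q_0$ on $[S]^d$ with $S\ge2$, and let $q_t$ be the law of $X_t$. In uniform diffusion, the tokens evolve independently with rate matrix $R_{\rm base}=\frac1S\mathbf 1\mathbf 1^\top-I$. Equivalently, each token is resampled uniformly at rate one. The token kernel is
$$P_t(v,v')=e^{-t}\mathbb 1\{v=v'\}+(1-e^{-t})/S .$$

A Markov process on $[S]^d$ is *position-symmetric* if its transition kernels commute with permutations of the positions. This includes every process whose tokens evolve independently under a common, possibly time-dependent, rate matrix on $[S]$. It does not include masked diffusion, which uses $S+1$ symbols.

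### 2.2 The Reverse Process and the Score Oracle

The concrete score is $s_t(y',y)=q_t(y')/q_t(y)$ for $\mathrm{Ham}(y,y')=1$. The reverse process of uniform diffusion jumps from $y$ to $y'$ at rate $s_t(y',y)/S$ [3]. One *score evaluation* at $(y,t)$ returns all these ratios. Our upper bounds use only score evaluations.

Our lower bounds allow stronger queries. A query at $y\in[S]^d$ returns the exact value of $\mathbb E_{q_0}[F(X_0)]$ for *every* test function $F$ at $y$. Each test function has a *free position* $i\in[d]$, and we consider two families.

- **Token-wise oracle:** $F(x)=f(x^i)\prod_{j\ne i}P_t(x^j,y^j)$, for any $t\ge0$ and any $f:[S]\to\mathbb R$.
- **Symmetric oracle:** $F$ is any function that is unchanged by swapping $x^j$ and $x^{j'}$ whenever $j,j'\ne i$ and $y^j=y^{j'}$.

One token-wise query gives, at all times, the likelihoods of $y$ and its neighbors, the concrete score, and the posterior marginals used by Tweedie $\tau$-leaping. One symmetric query gives these for all position-symmetric processes at once. Indeed, if $y'$ agrees with $y$ outside position $i$, then $x\mapsto\mathbb P(X_s^i=v,\,X_t=y'\mid X_0=x)$ has the required invariance.

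### 2.3 The Conditional Sampling Process

A *prompt* consists of positions $A\subset[d]$ and values $c\in[S]^A$. A *$Q$-query sampler* is any randomized algorithm that receives $(A,c)$, makes at most $Q$ adaptive queries on every input, and outputs a sequence in $[S]^d$. This covers clamped Euler and Tweedie samplers, correctors and particle methods. Write $p(\cdot|c)$ for the output law and $q_0(\cdot|c)$ for the law of $X_0$ given $X_0^A=c$.

For $r>0$, let $\mathrm{TV}_r(\mu,\nu)$ be the minimum of $\mathbb P(\mathrm{Ham}(X,X')\ge r)$ over couplings of $X\sim\mu$ and $X'\sim\nu$. It is nonincreasing in $r$, it never exceeds $\mathrm{TV}$, and $\mathrm{TV}_1=\mathrm{TV}$. The error on prompts drawn from the data is
$$\mathrm{Err}_r(q_0):=\mathbb E\big[\mathrm{TV}_r\big(q_0(\cdot|c),\,p(\cdot|c)\big)\big],\qquad c=X_0^A,\quad X_0\sim q_0 .$$
If $A$ is random, it is independent of $X_0$ and is also averaged over.

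### 2.4 Key Notations

We write $x^i$ for a token and $x^A$ for the tokens in $A$. $\mathrm{Ham}$ denotes Hamming distance to a point or a set. We identify $[S]$ with $\mathbb Z_S$ when shifting sets. Logarithms are natural unless written $\log_2$.

## 3 Main Results

### 3.1 Exponential Lower Bounds for Uniform Diffusion

**Theorem 1.** *Fix $A\subset[d]$ with $|A|=k$ and $n:=\min\{k,d-k\}\ge1$, and let $\lambda:=2S/(S+\lceil S/2\rceil)$. For every $Q$-query sampler with the token-wise oracle of uniform diffusion, there is a target $q_0$ such that*
$$\mathrm{Err}_{n/8}(q_0)\ \ge\ 1-12\sqrt{(Q+1)\,n\log(2S)\,\lambda^{-n/2}} .$$

Here $\lambda=4/3$ for even $S$, and $\lambda\ge6/5$ always. For $d=1024$, $k=512$ and $S=50257$, reaching total variation error $1/2$ on all targets takes more than $2^{84}$ evaluations. Section 4 sketches the proof, and Appendices A and B give it in full.

Theorem 1 has three consequences.

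1. Since $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}\big(q_0(\cdot|c)\,\|\,p(\cdot|c)\big)\ge\tfrac n4\log\lambda-\tfrac12\log\big(576(Q+1)n\log(2S)\big).$$
Thus the bias of efficient zero-shot samplers can be linear in $n$, however their rates are chosen.
2. Exact scores have zero estimation error, so better training does not help.
3. Zero probabilities are not the cause. The smoothed target $q_\delta$ has full support and scores at most $1+S/\delta$, and its oracle is computable from that of $q_0$. As $\mathrm{TV}(q_0,q_\delta)\le d\delta$, the bound holds for $q_\delta$ with an additive loss of $O(d\delta)$.

A fixed set $A$ is an unlikely corruption pattern, so random positions might be easier. In that case, filling the blanks uniformly gives an exact sample of some $q_t$. The problem nevertheless stays hard.

**Theorem 2.** *Let $A$ contain each position independently with probability $\rho\in(0,1)$. Suppose $d\ge2$, and that $\rho>1/3$ or $S\ge2/\rho$. There is $\kappa>0$, depending only on $\rho$, such that every $Q$-query sampler with the token-wise oracle of uniform diffusion has a target $q_0$ with*
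$$\mathrm{Err}_{\kappa d}(q_0)\ \ge\ 1-16(Q+1)\,d\log(2S)\,e^{-\kappa d}.$$

An exact masked model solves this task in at most $d$ evaluations. Hence simulating it from an exact uniform model has exponential overhead. The proof is in Appendix C.

### 3.2 Dependence on the Vocabulary Size

Rejecting unconditional samples until one matches the prompt can take $S^k$ trials. It is better to reject on the set of positions that the forward process left untouched.

**Theorem 3.** *Let $1\le k<d$ and $\varepsilon\in(0,1)$. There is a sampler for uniform diffusion that makes at most $\binom dk\,\mathrm{poly}(d,1/\varepsilon)$ exact score evaluations and has $\mathrm{Err}_1(q_0)\le\varepsilon$ for every $S$, every $q_0$ and every $A$ of size $k$.*

So the cost is $2^{\Theta(d)}$ whenever $k/d$ is bounded away from $0$ and $1$, and the exponent does not grow with $S$. This depends on the prompt being drawn from the data.

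**Proposition 1.** *Fix $A$ and $n$ as in Theorem 1, and fix any $c\in[S]^A$. For every $Q$-query sampler with the token-wise oracle of uniform diffusion, there is a target under which $c$ has positive probability and*
$$\mathrm{TV}\big(q_0(\cdot|c),p(\cdot|c)\big)\ge1-(Q+1)\,n\,(2/S)^{n-1}.$$

Both proofs are in Appendix D.

### 3.3 General Forward Processes

**Theorem 4.**

*(a) Fix $A$ with $|A|=k$, and let $n:=\lfloor\min\{k/(3S),(d-k)/2\}\rfloor\ge1$. For every $Q$-query sampler with the symmetric oracle, there is a target $q_0$ such that*
$$\mathrm{Err}_{n/8}(q_0)\ \ge\ 1-16(Q+1)\,d\log(2S)\,e^{-n/512}.$$

*(b) For all $d$ and $S$, there is a forward process whose tokens evolve independently under a common time-dependent rate matrix on $[S]$, with the following property. For every $q_0$ and every prompt of positive probability, $S^{d/S}\,\mathrm{poly}(d,S)$ exact score evaluations suffice to sample $q_0(\cdot|c)$ exactly.*

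Take $k=d/2$. If $S=o(d/\log d)$, no position-symmetric diffusion on the vocabulary can be prompted in polynomially many evaluations. One must add a state or treat positions unequally. If $S\ge d$, a polynomial bound is possible. The sampler in (b) extrapolates in time and is numerically unstable; its purpose is to show that the exponent in (a) is nearly optimal.

For unigram noise, the factor $1/S$ in the exponent disappears.

**Corollary 1.** *Let $R_{\rm base}=\mathbf 1\pi^\top-I$ for any distribution $\pi$ with full support on $[S]$. For the token-wise oracle of this process, the conclusion of Theorem 4(a) holds with $S$ replaced by $2$ in the definition of $n$ and in the bound.*

The proofs are in Appendix E.

### 3.4 Hardness with Full Access to the Model

**Theorem 5.** *Let $S$ be even, $f:\{0,1\}^m\to\{0,1\}^m$, $d=2m^2$, and $A=[d/2]$. There is a target $q_0$ with the following properties under uniform diffusion.*

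*(i) For every $y$, the likelihood $q_t(y)$ is a polynomial in $e^{-t}$ that can be computed exactly with $m$ evaluations of $f$ and $\mathrm{poly}(m,\log S)$ further operations.*

*(ii) Given $f(w)$ for uniform $w$, one can efficiently draw a prompt distributed as $X_0^A$. Every completion of it in the support of $q_0$ efficiently yields a preimage of $f(w)$.*

*Hence, if $f$ is one-way, the exact scores are computable in polynomial time, but no probabilistic polynomial-time algorithm finds a valid completion with non-negligible probability.*

**Comparison with [12]:** There, a small network approximates the scores on average over noisy data. Here, the algorithm holds a program that is exact at every state and noise level, so leaving the training distribution gains it nothing. The proof is in Appendix F.

## 4 Proof Sketch of Theorem 1

The difficulty is that $P_t$ is strictly positive, so every data point affects every exact score. Making its contribution small is useless against exact arithmetic. We make the contributions cancel.

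**Step 1: Finding a difference that noise does not spread (Lemma 1).** If $|B_1|=|B_2|$, then $\mathbb 1_{B_1}(x^1)-\mathbb 1_{B_2}(x^2)$ is an eigenfunction of the forward process. Its positive and negative parts encode one bit in a pair of tokens. The first token, which is in the prompt, determines the bit. A query is affected by the bit only if it lies in the support of this function. When $B_2$ is set by a random key, that happens about half of the time.

**Step 2: Hiding a syndrome (Lemma 2).** A component of the target consists of $n$ such pairs, whose bits $b$ satisfy $r$ random parity checks $Hb=\sigma$. A query that is affected by only about half of the bits is, with overwhelming probability, exactly independent of $\sigma$.

**Step 3: Reducing to unstructured search (Lemma 3).** The target is a mixture of $M\ll2^r$ components with independent keys and syndromes. The prompt determines $b$, and typically only one component accepts it. Each query depends on the syndromes of only a tiny fraction of the components. Until the sampler meets the right component, its run does not change when that syndrome is resampled.

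## 5 Conclusion

We have shown that exact unconditional scores do not suffice for efficient prompting of uniform diffusion, or of any position-symmetric diffusion on a small vocabulary. The results are worst-case over targets, and they do not concern models trained with clean prompts as inputs. We have not determined the constant in the exponent, the case $\rho\le1/3$ with $S<2/\rho$ in Theorem 2, or the case of odd $S$ in Theorem 5. It would also be useful to identify conditions on the data under which zero-shot prompting is efficient.

# Appendix

## A A General Lower Bound

**Definition 1 (Silent gadget).** A *gadget* of length $m$ consists of a finite key set $\mathcal K$ and, for each $z\in\mathcal K$, two distributions $\mu_{z,0},\mu_{z,1}$ on $[S]^m$. Let $\Omega_z$ be the union of their supports.

The gadget is *silent* for an oracle if the following holds on any block $\mathcal B$ of $m$ positions. Whenever $y^{\mathcal B}\notin\Omega_z$ and $F$ is a test function at $y$ with free position outside $\mathcal B$,
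$$\sum_{x^{\mathcal B}}(\mu_{z,0}-\mu_{z,1})(x^{\mathcal B})\,F(x)=0\quad\text{for all values of the other tokens.}$$

**Lemma 1.** *Suppose each key specifies sets $B_1,B_2\subset[S]$ of equal size $s\in[S-1]$. Let $\mu_{z,1}$ be uniform on $B_1\times B_2^c$ and $\mu_{z,0}$ uniform on $B_1^c\times B_2$. This gadget is silent for the token-wise oracle of uniform diffusion.*

*Proof.* The difference $\mu_{z,1}-\mu_{z,0}$ is proportional to $\phi(x)=\mathbb 1_{B_1}(x^1)-\mathbb 1_{B_2}(x^2)$, whose support is $\Omega_z$. The columns of $P_t$ sum to one, and $\sum_{v\in B}P_t(v,v')=e^{-t}\mathbb 1_B(v')+(1-e^{-t})|B|/S$. Therefore
$$\sum_{x^1,x^2}\phi(x)P_t(x^1,y^1)P_t(x^2,y^2)=e^{-t}\phi(y),\tag{1}$$
which is zero for $y\notin\Omega_z$. ∎

### A.1 Step 1: Constructing the target

Fix a silent gadget, disjoint blocks $\mathcal B_1,\dots,\mathcal B_n$, and integers $M\ge1$ and $1\le r\le n$. For each $a\in[M]$, draw independently and uniformly

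- a key vector $z_a\in\mathcal K^n$,
- a matrix $H_a\in\mathbb F_2^{r\times n}$ of rank $r$,
- a syndrome $\sigma_a\in\mathbb F_2^r$.

Write $\Theta=(z_a,H_a)_{a\le M}$ and $\sigma=(\sigma_a)_{a\le M}$.

To sample the component $\nu_a$, draw $b\in\mathbb F_2^n$ uniformly subject to $H_ab=\sigma_a$. Then fill each block $\mathcal B_j$ independently from $\mu_{z_{aj},b_j}$, and fill all other positions uniformly. The target is $q_0=\frac1M\sum_a\nu_a$.

### A.2 Step 2: Identifying what a query reveals

Let $V_a(y)=\{j:y^{\mathcal B_j}\in\Omega_{z_{aj}}\}$. We say that $y$ *exposes* $a$ if some nonzero vector in the row space of $H_a$ has at most one nonzero entry outside $V_a(y)$. This depends only on $y$, $z_a$ and $H_a$. Let $G_a=\{x:V_a(x)=[n]\}$, which contains the support of $\nu_a$.

**Lemma 2.**

*(i) If $y$ does not expose $a$, the answer to the query at $y$ does not depend on $\sigma_a$.*

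*(ii) If $\mathrm{Ham}(y,G_a)<r$, then $y$ exposes $a$.*

*(iii) For fixed $y$ and $z_a$, the probability over $H_a$ that $y$ exposes $a$ is at most $2n\cdot2^{r+|V_a(y)|-n}$.*

*Proof.* (i) Use the identity $2^r\mathbb 1\{Hb=\sigma\}=\sum_{w\in\mathbb F_2^r}(-1)^{w^\top\sigma+w^\top Hb}$. Omitting the uniform positions, it gives
$$\nu_a=\sum_{w\in\mathbb F_2^r}(-1)^{w^\top\sigma_a}\bigotimes_{j=1}^n\frac{\mu_{z_{aj},0}+(-1)^{(w^\top H_a)_j}\mu_{z_{aj},1}}2 .$$
Let $F$ be a test function at $y$, and let $w\ne0$. The vector $w^\top H_a$ has at least two nonzero entries outside $V_a(y)$. One of the corresponding blocks avoids the free position of $F$. By silence, summing over that block makes the term vanish. Only $w=0$ remains, and that term does not involve $\sigma_a$.

(ii) Fewer than $r$ indices lie outside $V_a(y)$. The row space has dimension $r$, so it contains a nonzero vector vanishing at all of them.

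(iii) For $w\ne0$, the vector $w^\top H_a$ is uniform among nonzero vectors. It is supported in $V_a(y)\cup\{j\}$ with probability at most $2^{|V_a(y)|+1-n}$. Sum over $w$ and $j$. ∎

### A.3 Step 3: Bounding the error of every sampler

Draw $I$ uniformly from $[M]$, and draw $X_0\sim\nu_I$ with bit vector $b$. Let $O=(A,X_0^A)$, where $A$ is fixed or is random as in Theorem 2. Since $\sigma_I$ is uniform, $b$ is uniform and independent of $(\Theta,I)$.

With all probabilities taken in this joint experiment, define
$$L(z,o)=\frac{\mathbb P(O=o\mid z_I=z)}{\mathbb P(O=o)},\qquad \eta(o)=\max_y\mathbb P(y\text{ exposes }I\mid O=o).$$
Write $L=L(z_I,O)$. Let $2^{-U}$ be the conditional probability of the realized $b$ given $(z_I,O)$.

**Lemma 3.** *For every $Q$-query sampler and every $\Lambda>0$,*
$$1-\mathbb E\,\mathrm{Err}_r(q_0)\le\mathbb E\min\Big\{1,\frac{M2^{U-r}}L\Big\}+\mathbb P(L>\Lambda)+(Q+1)\Big(2\,\mathbb E\eta(O)+\frac{\Lambda\,mn\log S}M\Big).$$

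*Proof.* For any set $G$, we have $\mathrm{TV}_r(\mu,\nu)\ge\mu(G)-\nu\{x:\mathrm{Ham}(x,G)<r\}$. The output $\hat X$ is independent of $I$ given $(\Theta,\sigma,O)$. Taking $G=G_I$ and using Lemma 2(ii) gives
$$1-\mathbb E\,\mathrm{Err}_r(q_0)\le\mathbb E\big[1-q_0(G_I\mid O)\big]+\mathbb P(\hat X\text{ exposes }I).\tag{2}$$

*The conditional law concentrates on $G_I$.* Let $\omega_a$ be the probability of the realized observation under $\nu_a$, divided by its unconditional probability. Then
$$1-q_0(G_I\mid O)\le\min\Big\{1,\sum_{a\ne I}\omega_a/\omega_I\Big\}.$$
The realized $b$ has probability $2^{r-n}$ under $\nu_I$. Keeping only this term and applying Bayes' rule,
$$\omega_I\ge2^{r-n}\,\frac{\mathbb P(O\mid z_I,b)}{\mathbb P(O)}=2^{r-U}L .$$
Given $I$, its component, $b$ and $O$, the other components keep their original law, so each $\omega_a$ with $a\ne I$ has mean one. By Jensen's inequality, the first term of (2) is at most $\mathbb E\min\{1,M2^{U-r}/L\}$.

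*The sampler does not expose $I$.* Let $\sigma'$ be $\sigma$ with $\sigma_I$ replaced by a fresh uniform vector. Then $\sigma'$ is uniform and independent of $(\Theta,I,O)$. Run the sampler with the same prompt and the same internal randomness on the oracle of $(\Theta,\sigma')$. Call its queries and its output $y_1,\dots,y_{Q+1}$.

If none of these exposes $I$, then Lemma 2(i) and induction show that the real run is identical, so $\hat X$ does not expose $I$. It therefore suffices to bound the probability that some $y_l$ exposes $I$.

The joint law of $(\Theta,I,O)$ is $\mathbb P(\Theta)\,\mathbb P(O)\,L(z_I,O)/M$. The points $y_l$ are functions of $(\Theta,O)$ and independent randomness. Set
$$\xi_{a,y}=L(z_a,O)\,\mathbb 1\{L(z_a,O)\le\Lambda\}\,\mathbb 1\{y\text{ exposes }a\},$$
and let $\tilde{\mathbb E}$ denote expectation with $\Theta$ and $O$ independent. Then
$$\mathbb P(L\le\Lambda,\ \text{some }y_l\text{ exposes }I)\le\frac{Q+1}M\,\tilde{\mathbb E}\max_y\sum_{a=1}^M\xi_{a,y}.$$

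Under $\tilde{\mathbb E}$, for fixed $y$ and $O=o$, the $\xi_{a,y}$ are independent, lie in $[0,\Lambda]$, and have mean at most $\eta(o)$. Since $e^x\le1+2x$ on $[0,1]$,
$$\tilde{\mathbb E}\Big[\exp\Big(\sum_a\xi_{a,y}/\Lambda\Big)\,\Big|\,O=o\Big]\le\exp\big(2M\eta(o)/\Lambda\big).$$
Only the $S^{mn}$ restrictions of $y$ to the blocks matter. Summing over them and applying Jensen's inequality gives
$$\tilde{\mathbb E}\Big[\max_y\sum_a\xi_{a,y}\,\Big|\,O=o\Big]\le2M\eta(o)+\Lambda\,mn\log S.$$
Average over $o$ and substitute into (2). ∎

### A.4 Step 4: A sufficient condition on one block

Suppose that all blocks are observed in the same way. For one block with uniform key $z$, uniform bit and observation $O_1$, assume that the bit given $(z,O_1)$ is always either determined or uniform. Let $\alpha$ be the probability that it is determined, and let
$$\beta=\mathbb E\,\beta(O_1),\qquad\beta(o)=\max_{y\in[S]^m}\mathbb P(y\in\Omega_z\mid O_1=o).$$
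Thus $\alpha$ is the fraction of bits fixed by the prompt, and $\beta$ bounds the fraction reached by a query. Let $L_1$ be the likelihood ratio $L$ for one block.

**Lemma 4.** *Suppose $\alpha-\beta\ge\gamma>0$, and that $\log_2L_1$ lies almost surely in an interval of length $W\ge1$. Then every $Q$-query sampler has a target with*
$$\mathrm{Err}_{\gamma n/2}(q_0)\ge1-16(Q+1)\,d\log(2S)\,\exp\Big(-\frac{\gamma^2n}{32W^2}\Big).$$

*Proof.* Let $g=\gamma/8$ and $\zeta=e^{-2g^2n/W^2}$. Since $g\le1/8$, we have $2^{-gn}\le\zeta$. Let $J=\mathbb E\log_2L_1\ge0$, and choose
$$\Lambda=2^{(J+g)n},\qquad M=\lceil2^{(J+2g)n}\rceil,\qquad r=\lceil(1-\alpha+5g)n\rceil .$$
Then $\gamma n/2\le r\le n$.

Both $\log_2L$ and $U$ are sums of $n$ independent, identically distributed terms. The terms of $U$ are Bernoulli with mean $1-\alpha$. By Hoeffding's inequality, each of the events
$$L>\Lambda,\qquad L<2^{(J-g)n},\qquad U>(1-\alpha+g)n$$
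has probability at most $\zeta$. Outside the last two, $M2^{U-r}/L\le2\cdot2^{-gn}$. So the first two terms in Lemma 3 total at most $5\zeta$.

Given $O$, the keys of the blocks are independent, and $H_I$ is independent of them. For any $y$, the size $|V_I(y)|$ is stochastically dominated by a sum of independent Bernoulli variables with means $\beta(O_j)$. Averaged over $O$, this sum is $\mathrm{Bin}(n,\beta)$, which exceeds $(\beta+g)n$ with probability at most $\zeta$. Since $\beta\le\alpha-8g$, Lemma 2(iii) gives
$$\mathbb E\eta(O)\le\zeta+4n\,2^{-2gn}.$$

Finally, $\Lambda/M\le\zeta$ and $mn\le d$. The last term in Lemma 3 is therefore at most $(Q+1)(2+8n+d\log S)\zeta$. Adding the bounds proves the claim on average over $q_0$, and hence for some $q_0$. ∎

## B Proof of Theorem 1

Form $n$ disjoint pairs, each with its first position in $A$ and its second outside $A$. Fix $B\subset[S]$ of size $\lfloor S/2\rfloor$. Use Lemma 1 with key $z\in\mathbb Z_S$, $B_1=B$ and $B_2=B+z$.

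The first token determines the bit, and its law does not depend on the key. Hence $U=0$ and $L=1$, and the keys stay uniform given $O$. A fixed pair lies in $\Omega_z$ with probability at most $\beta=\lceil S/2\rceil/S$. By Lemma 2(iii),
$$\eta(o)\le2n\,2^r\Big(\frac{1+\beta}2\Big)^n=2n\,2^r\lambda^{-n}.$$

Set $D=\lambda^{n/2}$ and $\Gamma=(Q+1)n\log(2S)$. We may assume $\Gamma\le D$, since otherwise the claim is trivial. Choose
$$r=\lceil\log_2D\rceil,\qquad M=\lceil\sqrt{\Gamma D}\rceil,\qquad\Lambda=1.$$
Then $D\le2^r<2D$. Also $n/8\le r\le n$, because $6/5\le\lambda\le4/3$. Lemma 3 gives
$$1-\mathbb E\,\mathrm{Err}_r(q_0)\le\frac MD+\frac{8\Gamma}D+\frac{2\Gamma}M\le12\sqrt{\Gamma/D}.$$
Some realization of $q_0$ has error at least the average. ∎

## C Proof of Theorem 2

Form $n=\lfloor d/2\rfloor\ge d/3$ pairs. Fix $B$ of size $s\le S/2$, and put $\theta=s/S$. Use Lemma 1 with key $(z_1,z_2)\in\mathbb Z_S^2$ and $B_i=B+z_i$.

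Given the key, either token determines the bit, so $\alpha=1-(1-\rho)^2$. Averaged over the key, the pair of tokens is uniform. There are three cases.

- **Neither token is observed.** Then $L_1=1$ and $\beta(o)=2\theta(1-\theta)$.
- **Both tokens are observed.** Then $L_1=1/(2\theta(1-\theta))$ and $\beta(o)\le1$.
- **One token is observed, say the first.** Then $L_1$ equals $1/(2\theta)$ or $1/(2(1-\theta))$. The shift $z_2$ stays uniform and independent of $z_1$, and each value of $z_1$ has posterior mass at most $1/(2s)$. Thus $h:=\mathbb P(y^1\in B_1\mid o)\le1/2$, and
$$\mathbb P(y\in\Omega_z\mid o)=h(1-\theta)+(1-h)\theta\le\tfrac12 .$$

It follows that $L_1\in[1/2,1/\theta]$ and
$$\alpha-\beta\ge\rho(1-\rho)-2\theta(1-\theta)(1-\rho)^2 .$$

If $\rho>1/3$, take $s=\lfloor S/2\rfloor$. Then $\theta\ge1/3$, and the gap is at least $(1-\rho)(3\rho-1)/2$.

Otherwise $S\ge2/\rho$, and we take $s=\lfloor\rho S/2\rfloor$. Then $\rho/4\le\theta\le\rho/2$, and the gap is at least $\rho^2(1-\rho)$.

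In both cases, Lemma 4 applies with $\gamma$ and $W$ depending only on $\rho$. ∎

## D Proofs of Theorem 3 and Proposition 1

### D.1 Proof of Theorem 3

**Step 1: An exact rejection sampler.** Let $t=\log(d/k)$, and let $K$ be the set of positions not resampled during $[0,t]$. It is independent of $X_0$. Since $k$ is a mode of $\mathrm{Bin}(d,k/d)$,
$$p_A:=\mathbb P(K=A)=\Big(\frac kd\Big)^k\Big(1-\frac kd\Big)^{d-k}\ge\frac1{(d+1)\binom dk}.$$

Given the prompt, form $Y$ by keeping $c$ on $A$ and filling the other positions uniformly. When $c$ is drawn from the data, $Y$ has the law of $X_t$ given $K=A$. Keep $Y$ fixed and repeat the following trial.

1. Run the reverse process from $(Y,t)$ to obtain $X_0$.
2. Put each $i$ with $X_0^i=Y^i$ into $K$ independently with probability $e^{-t}/(e^{-t}+(1-e^{-t})/S)$.
3. Output $X_0$ if $K=A$.

A trial samples $(X_0,K)$ from its law given $X_t=Y$. The output therefore has the law of $X_0$ given $X_t=Y$ and $K=A$, which is $q_0(\cdot|c)$. The acceptance probability $h(Y)=\mathbb P(K=A\mid X_t=Y)$ satisfies
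$$\mathbb E\frac1{h(Y)}=\sum_{y:\,h(y)>0}\frac{q_t(y)h(y)}{p_A}\cdot\frac1{h(y)}\le\frac1{p_A}.$$

**Step 2: Truncating the sampler.** We make three changes, each of which alters the output with probability at most $\varepsilon/3$.

First, allow only $N=\lceil3/(\varepsilon p_A)\rceil$ trials. By Markov's inequality, all fail with probability at most $1/(Np_A)\le\varepsilon/3$.

Second, stop each reverse run at time $\delta=\varepsilon p_A/(3dN)<t$ and use $X_\delta$ in place of $X_0$. The law of $Y$ is at most $q_t/p_A$, so some trial is affected with probability at most $Nd\delta/p_A=\varepsilon/3$.

Third, cap the number of evaluations. Since $P_u\ge(1-e^{-u})/S$ entrywise, the total reverse rate at time $u$ is at most $d/(1-e^{-u})\le d(1+1/u)$. Uniformization [6], that is, thinning a Poisson process of this intensity, simulates a run exactly. It uses at most $d(t+\log(t/\delta))$ evaluations in expectation. Abort when the total exceeds $(3/\varepsilon)Nd(t+\log(t/\delta))$, and apply Markov's inequality.

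As $\log(1/p_A)=O(d)$, the cap is $\binom dk\,\mathrm{poly}(d,1/\varepsilon)$. ∎

### D.2 Proof of Proposition 1

Choose $n$ disjoint pairs $(i_j,i_j')$ with $i_j\in A$ and $i_j'\notin A$. Independently draw $v_j$ uniformly from $[S]\setminus\{c^{i_j}\}$ and $v_j'$ uniformly from $[S]$. Put
$$\phi(x)=\prod_{j=1}^n\big(\mathbb 1\{x^{i'_j}=v'_j\}-\mathbb 1\{x^{i_j}=v_j\}\big),\qquad q_0(x)\propto\mathbb 1\{x^A\ne c\}+\phi(x).$$
This is nonnegative, because $|\phi|\le1$ and $\phi\ge0$ on $\{x^A=c\}$. The prompt has positive probability, and its valid completions have $\phi=1$. Since $\phi$ sums to zero, $q_0$ has the same normalizing constant as the fixed distribution $\bar q\propto\mathbb 1\{x^A\ne c\}$.

At a fixed $y$, the factors of $\phi(y)$ are independent. The $j$th factor is nonzero with probability $1/S$ if $y^{i_j}=c^{i_j}$, and with probability $\frac{S-2}{S(S-1)}+\frac1S\le\frac2S$ otherwise.

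By (1), the oracles of $q_0$ and $\bar q$ agree at $y$ whenever two factors vanish. This fails with probability at most $n(2/S)^{n-1}$. Run the sampler on $\bar q$, and take a union bound over its queries and its output. Except with probability $(Q+1)n(2/S)^{n-1}$, the run on $q_0$ is identical and its output is not a valid completion. Averaging over $(v,v')$ gives the required target. ∎

## E Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4(a)

**Step 1: Constructing an antisymmetric gadget.** A block has $3S-2$ positions in $A$ and two positions $i_1,i_2$ outside $A$. There is room for $n$ disjoint blocks.

A key divides the block into three labeled rows of $S$ positions each, with $i_1$ in row 1 and $i_2$ in row 2. Let $\Omega_z$ be the set of configurations in which every row contains each symbol exactly once. Reading each row in order of position gives a permutation. Let $\mu_{z,b}$ be uniform on the configurations in $\Omega_z$ whose three signs have product $(-1)^b$.

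Swapping two positions of one row changes the sign of $\mu_{z,0}-\mu_{z,1}$. If $y^{\mathcal B}\notin\Omega_z$, then $y$ takes the same value at two positions of some row. A symmetric test function with free position outside the block is unchanged by that swap. The sum in Definition 1 thus equals its own negative, so the gadget is silent.

**Step 2: Counting compatible keys.** The key and the observation determine the two missing tokens, so $\alpha=1$. An observation has probability $(S!)^{-3}$ under every compatible key, so the posterior is uniform on those keys.

The observation determines the multiset $\{v,v'\}$ of missing symbols. Each other symbol appears three times and can be assigned to the rows in six ways.

- If $v=v'$, its only observed copy must go to row 3. There are $6^{S-1}$ compatible keys.
- If $v\ne v'$, there are two choices for the symbol missing from row 1, and then two assignments for each of $v$ and $v'$. There are $8\cdot6^{S-2}$ compatible keys.

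So $L_1$ takes two values with ratio $4/3$, and we may take $W=1$.

**Step 3: Bounding the reach of a query.** Suppose $v\ne v'$. We show that any $y\in[S]^{3S}$ lies in $\Omega_z$ for at most half of the compatible keys.

First, suppose two observed positions carry the same prompt symbol but different symbols of $y$. Under a compatible key they lie in different rows, and exchanging their row labels is an involution on compatible keys. If $y\in\Omega_z$, then after the exchange some row of $y$ lacks a symbol. The claim follows.

Otherwise, $y$ is obtained on the observed positions by applying a map $\psi:[S]\to[S]$ to the prompt. If $\psi$ is not bijective, row 3 of $y$ is never a permutation. If it is bijective, then $y\in\Omega_z$ requires $y^{i_1}$ to be the image of the symbol missing from row 1. That symbol is $v$ for half of the compatible keys and $v'$ for the other half. The claim follows again.

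Since $\mathbb P(v\ne v')=1-1/S\ge1/2$, we get $\beta\le3/4$. Apply Lemma 4 with $\gamma=1/4$ and $W=1$. ∎

### E.2 Proof of Theorem 4(b)

**Step 1: Reducing to finitely many kernels.** For an $S\times S$ matrix $C$, put $\Phi_y(C)=\mathbb E_{q_0}\prod_jC(X_0^j,y^j)$. For a symbol $v$ and a real number $\theta$, let
$$C_{v,\theta}(v',v'')=\theta\,\mathbb 1\{v''=v'\}+(1-\theta)\,\mathbb 1\{v''=v\}.$$
Let $E=\{j:y^j\ne v\}$. Then $\Phi_y(C_{v,\theta})$ is a polynomial in $\theta$ of degree at most $d$, and its coefficient of $\theta^{|E|}$ is $\mathbb P(X_0^E=y^E)$. Hence the values at $\theta=0,\dots,d$ give the probability of any partial assignment that avoids $v$.

In an arbitrary partial assignment, some symbol $v$ occurs at most $d/S$ times. Expand each occurrence as $\mathbb 1\{X_0^j=v\}=1-\sum_{v'\ne v}\mathbb 1\{X_0^j=v'\}$. This writes its probability as a signed sum over at most $S^{d/S}$ partial assignments that avoid $v$. Sampling the missing tokens one at a time needs at most $dS$ such probabilities.

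It remains to compute $\Phi_y(C_l)$ with $\mathrm{poly}(d,S)$ evaluations, where $C_1,\dots,C_N$ lists the $N=S(d+1)$ matrices above.

**Step 2: Constructing the forward process.** Let $\bar P(u)=I+uR_{\rm base}$, with $R_{\rm base}$ the uniform rate matrix. It is invertible for $u\ne1$. Let $\ell_l$ be the Lagrange polynomials for the nodes $u_l=l+1$, and define
$$G(u)=\sum_{l=1}^N\ell_l(u)\,\frac{1-u}{1-u_l}\Big(\frac u{u_l}\Big)^D\big(\bar P(u_l)^{-1}C_l-I\big),\qquad P(u)=\bar P(u)\big(I+G(u)\big).$$
Then $P(0)=I$, $P(1)=\frac1S\mathbf 1\mathbf 1^\top$, $P(u_l)=C_l$, and $G(u)\mathbf 1=0$.

On $[0,1]$, the factor $(u/u_l)^D$ and its derivative are at most $D2^{-D}$. All other factors and their derivatives are bounded by $e^{O(N\log N)}$. So some $D=O(N\log N)$ makes $\|G\|,\|G'\|\le1/(20S)$ on $[0,1]$, in the maximum absolute row-sum norm.

Put $u=1-e^{-t}$. Using $\bar P(u)R_{\rm base}=(1-u)R_{\rm base}$, we get $\frac{\mathrm d}{\mathrm dt}P=PR^{\rm tok}_t$ with
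$$R^{\rm tok}_t=(I+G)^{-1}\big[R_{\rm base}(I+G)+(1-u)G'\big].$$
The rows of $R_t^{\rm tok}$ sum to zero. Since $\|R_{\rm base}\|\le2$, we have $\|R^{\rm tok}_t-R_{\rm base}\|\le1/(2S)$, so the off-diagonal entries are positive. Thus $R^{\rm tok}_t$ is a valid rate matrix, and its token kernel is $P(1-e^{-t})$.

**Step 3: Recovering likelihoods from scores.** The polynomial $\psi(u)=\Phi_y(P(u))$ has degree at most $\Delta:=d\deg P=\mathrm{poly}(d,S)$. It satisfies $\psi(1-e^{-t})=q_t(y)$ and $\psi(1)=S^{-d}$.

By the Kolmogorov forward equation, one score evaluation at $(y,t)$ gives $\partial_t\log q_t(y)$, and hence one value of $\psi'/\psi$. Values at $2\Delta$ distinct points determine $\psi$ up to scale. Indeed, for any other solution $\tilde\psi$ of degree at most $\Delta$, the polynomial $\tilde\psi'\psi-\psi'\tilde\psi$ has degree below $2\Delta$ and vanishes at all these points. The value $\psi(1)$ fixes the scale, and $\Phi_y(C_l)=\psi(u_l)$. ∎

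### E.3 Proof of Corollary 1

Split $[S]$ into two nonempty classes, and let $\pi_0,\pi_1$ be $\pi$ conditioned on them. Lift a binary target to $[S]^d$ by replacing each bit $b$ with an independent draw from $\pi_b$. We have
$$\sum_v\pi_b(v)P_t(v,v')=e^{-t}\pi_b(v')+(1-e^{-t})\pi(v'),$$
which is $\pi(v')$ times a function of $t$, $b$ and the class of $v'$. Hence a token-wise query to the lifted target at $y$ is answered by one symmetric query to the binary target at the class sequence of $y$.

A sampler for lifted targets therefore gives one for binary targets: lift the prompt, run the sampler, and report the classes of its output. Given the lifted prompt, the class sequence has the correct binary conditional law. Taking classes does not increase Hamming distance, and $\mathrm{TV}_r$ is convex, so the error does not increase. Apply Theorem 4(a) with $S=2$. ∎

## F Proof of Theorem 5

Split $[S]$ into two equal classes, numbered $0$ and $1$. Index each half of the sequence by $(l,j)\in[m]^2$. To sample $q_0$:

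1. Draw $w\in\{0,1\}^m$ uniformly.
2. Draw bits $b_{lj}$ uniformly subject to $\bigoplus_jb_{lj}=f_l(w)$ for every $l$.
3. At index $(l,j)$, draw a uniform token of class $b_{lj}$ in the first half, and one of class $b_{lj}\oplus w_j$ in the second half.

(i) Let $\chi_{lj},\chi'_{lj}\in\{\pm1\}$ equal $(-1)^{\text{class}}$ for the two tokens of $y$ at index $(l,j)$. A uniform token of class $b$ evolves into a given symbol of sign $\chi$ with probability $(1+e^{-t}(-1)^b\chi)/S$. Expanding each parity constraint as in Lemma 2 gives
$$2^mS^d\,q_t(y)=\sum_{w}\prod_{l=1}^m\Big[\prod_{j=1}^m\big(1+e^{-2t}(-1)^{w_j}\chi_{lj}\chi'_{lj}\big)+(-1)^{f_l(w)}e^{-mt}\prod_{j=1}^m\big(\chi_{lj}+(-1)^{w_j}\chi'_{lj}\big)\Big].$$

For each $l$, the second product vanishes except at the single $w$ with $(-1)^{w_j}=\chi_{lj}\chi'_{lj}$ for all $j$. If all second products are dropped, the sum factorizes as
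$$\prod_{j=1}^m\ \sum_{w_j\in\{0,1\}}\ \prod_{l=1}^m\big(1+e^{-2t}(-1)^{w_j}\chi_{lj}\chi'_{lj}\big).$$
Compute this polynomial, and then correct the at most $m$ exceptional terms. Each correction needs one evaluation of $f$.

(ii) Given $f(w)$, draw $b$ uniformly with these row parities, and then draw the first half of the sequence. This has the law of $X_0^A$. Any completion in the support of $q_0$ arises from some $w'$, which is read off by comparing the classes in the two halves. The row parities force $f(w')=f(w)$. ∎
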